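\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Xn}{\mathbf{X}^n}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{On a Zero--One Law for the Tail Index of Bayesian Kernel Mixture Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lin and Dunson showed that location-scale mixtures driven by normalized random measures generate a single tail index, so that their posteriors cannot learn it. Their proof uses growth theorems for subordinators and requires tail and symmetry conditions on the base measure. We derive the theorem in a few lines from Kolmogorov's zero--one law, with no condition on the base measure or the kernel. This also settles the cases they left open. We then revisit their sufficient conditions for consistency. We give a short proof of their testing theorem, show by example that the posterior consistency deduced from it can fail, and restore it under a quantitative prior mass condition.
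\end{abstract}

\section{Introduction}

Heavy tailed data are routine in insurance, hydrology and finance, where a fitted density is often used to extrapolate beyond the sample. It therefore matters whether a Bayesian density model can learn the rate at which the tail decays. Throughout, the true distribution $F_0$ has a survival function of the form
\begin{equation}\label{rv}
\overline F(x)=x^{-\alpha_+(F)}L_F(x),\qquad \alpha_+(F)\in(0,\infty),
\end{equation}
where $L_F$ is slowly varying. We write $\alpha_0=\alpha_+(F_0)$ for its tail index.

\citet{LLD}, henceforth LLD, studied this question for the location-scale mixture
\begin{equation}\label{model}
f(x)=\int\frac1\sigma\,k\Big(\frac{x-\mu}{\sigma}\Big)\,\ud G(\mu,\sigma),
\end{equation}
where $G$ is a normalized random measure with independent increments (NRMI). Their main finding, Theorem 3 in the numbering of the arXiv version, is that the tail index of \eqref{model} is almost surely constant under certain conditions on the base measure. The proof bounds the tails of both marginals of $G$ through the theorems of \citet{Fri} and \citet{FP} on subordinators, transfers the bounds to $F$ by three moment inequalities, and ends with a case analysis. Further calculations verify the conditions for the Dirichlet process (DP), following \citet{DS}, and for the normalized generalized gamma process (NGGP).

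Our main purpose is to replace all of this by one observation. Every component of \eqref{model} has the tail index of the kernel. Hence the tail index of the mixture is unaffected by the values of any finite number of weights and atoms, and Kolmogorov's zero--one law makes it constant. No tail has to be estimated.

We also examine the positive results of LLD. We prove their theorem on the existence of tests (Theorem 7) at full strength. Their posterior consistency statements (Theorems 6, 8 and 10) cannot be proved at full strength, because they are false as stated. We give counterexamples and prove corrected versions.

The closest later work on the singleton phenomenon that we know of is \citet{PCG}. Using subordinator envelopes, they find the tail index of scale mixtures driven by a normalized stable process with a regularly varying base measure. Our use of the zero--one law follows a classical pattern, familiar from the radius of convergence of a random power series. To compute the constant we use the known criterion for finiteness of a random mean, due to \citet{FT} for the DP and to \citet{RLP} for NRMIs. On the positive side, our test uses the same exceedance counts as LLD, who took them from \citet{CK}. Conditional exceedance tests and quantitative prior mass bounds both appear in \citet{TJC}, for a logistic Gaussian process prior.

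Section \ref{prelim} fixes notation. Section \ref{lsm} states the main theorem and identifies the constant. Section \ref{suff} treats the sufficient conditions and Pareto mixtures, and Section \ref{disc} offers some comments. All proofs are in the appendix. The proof of the main theorem is independent of the other results.

\section{Preliminaries on the Tail Index}\label{prelim}

\subsection{Tail Index of a Finite Measure}

For a finite measure $M$ on $\mathbb R$, let $\overline M(x)=M((x,\infty))$ and
\begin{equation}\label{def}
\alpha_+(M)=\liminf_{x\to\infty}\frac{-\log\overline M(x)}{\log x}
=\sup\big\{m\ge0:\ \overline M(x)=O(x^{-m})\text{ as }x\to\infty\big\}.
\end{equation}
For probability measures this is the definition in LLD. Since $\overline M$ is monotone, the lower limit may be taken along the integers, so $\alpha_+(M)$ is a measurable function of $M$.

Let $K$ be the distribution with density $k$. For $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, define $K_\theta$ by $\overline K_\theta(x)=\overline K((x-\mu)/\sigma)$. The last expression in \eqref{def} gives, for $c>0$,
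\begin{equation}\label{rules}
\alpha_+(cM)=\alpha_+(M),\quad
\alpha_+(M+M')=\min\{\alpha_+(M),\alpha_+(M')\},\quad
\alpha_+(K_\theta)=\alpha_+(K).
\end{equation}
Indeed, a sum of two nonnegative functions is $O(x^{-m})$ exactly when both are, and being $O(x^{-m})$ is unaffected by a positive factor or an increasing affine change of variable.

\subsection{Posterior Consistency}

Let $\Xn=(X_1,\dots,X_n)$ be an i.i.d.\ sample from $F_0$, with density $f_0$, and let $\Pi_n$ be a prior that may depend on $n$. The posterior is
\begin{equation}\label{post}
\Pi_n(A\mid\Xn)=\frac{\int_AR_n\,\ud\Pi_n}{\int R_n\,\ud\Pi_n},\qquad
R_n(F)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.
\end{equation}
It is \emph{consistent for the tail index} if, for every $\epsilon>0$, the posterior mass of
\[
A_\epsilon=\{F:|\alpha_+(F)-\alpha_0|\ge\epsilon\}
\]
tends to zero in probability. We write $x_n\prec y_n$ for $x_n=o(y_n)$ and $x_n\preceq y_n$ for $x_n=O(y_n)$. The distribution with survival function $x^{-u}$ on $[1,\infty)$ is denoted by $\Par(u)$.

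\section{Tail Index of Location-Scale Mixtures}\label{lsm}

Let $G_0$ be a probability measure on $\mathbb R\times(0,\infty)$. Let $\rho$ be a measure on $(0,\infty)$ of infinite mass such that $\Psi(s)=\int(1-e^{-sv})\rho(\ud v)$ is finite at $s=1$. The homogeneous NRMI with L\'evy intensity $\rho(\ud v)G_0(\ud\theta)$ is
\[
G=T^{-1}\sum_iJ_i\delta_{\theta_i},\qquad T=\sum_iJ_i,
\]
where the pairs $(J_i,\theta_i)$ form a Poisson process with that intensity \citep{Kin,RLP}. The conditions on $\rho$ are the standing assumptions of LLD, and they ensure that $0<T<\infty$ almost surely.

\begin{theorem}\label{main}
In Model \eqref{model}, let $k$ be any density and let $G$ be any homogeneous NRMI. Then there is a constant $\alpha_*\in[0,\infty]$ such that $\alpha_+(F)=\alpha_*$ almost surely under the prior, and under the posterior whenever \eqref{post} is defined. In particular, the posterior is inconsistent for the tail index unless $\alpha_0=\alpha_*$. The same holds, with $\alpha_*=\alpha_+(K)$, for any prior under which $G$ has finite support.
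\end{theorem}

Theorem \ref{main} contains Theorem 3 of LLD, together with their Theorems 1, 4 and 5 on finite, DP and NGGP mixtures. It dispenses with the tail conditions on the marginals $G_{0,\mu}$ and $G_{0,\sigma}$, the symmetry of $G_{0,\mu}$, the continuity of $G_0$ and the full support of $k$. LLD asked what happens for a DP whose base measure has tails of order about $1/\log x$, and for an NGGP whose base measure has polynomial tails. In both cases the index is again constant.

The proof of Theorem \ref{main} does not need the value of $\alpha_*$, but this value is also easy to find. For a distribution $H$ on $\mathbb R$, put
\[
\beta(H)=\sup\Big\{m>0:\int\Psi(x_+^m)\,\ud H(x)<\infty\Big\},
\]
where $x_+=\max(x,0)$ and $\sup\emptyset=0$.

\begin{theorem}\label{value}
Let $G$ be a homogeneous NRMI. Suppose, as in LLD, that $k$ has full support and that $G_{0,\mu}$ is symmetric about zero. Then
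\[
\alpha_*=\min\{\alpha_+(K),\ \beta(G_{0,\mu}),\ \beta(G_{0,\sigma})\}.
\]
\end{theorem}

The proof in LLD gives such a minimum in cases where each of the last two entries is $0$ or $\infty$. For the DP we have $\Psi(s)=a\log(1+s)$. Thus $\alpha_*=\alpha_+(K)$ if $\int\log(1+|\mu|+\sigma)\,\ud G_0<\infty$, and $\alpha_*=0$ otherwise. For the NGGP with $\kappa\in(0,1)$, the function $\Psi(s)=(a/\kappa)\{(s+\tau)^\kappa-\tau^\kappa\}$ grows like $s^\kappa$, so
\[
\alpha_*=\min\{\alpha_+(K),\ \alpha_+(G_{0,\mu})/\kappa,\ \alpha_+(G_{0,\sigma})/\kappa\}.
\]
The factor $1/\kappa$ was found for stable scale mixtures by \citet{PCG}.

\section{Conditions for Tail Index Consistency}\label{suff}

\subsection{Construction of Tests}

For an absolutely continuous $F$ satisfying \eqref{rv}, let $h_F(x)=xL_F'(x)/L_F(x)$. After their three sieves are intersected, the hypotheses of Theorem 7 of LLD read as follows.

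\medskip
\noindent(S) The prior is carried by distributions satisfying \eqref{rv}. There are constants $b>0$, $x_0\ge e$, $c_L\in(0,1)$ and sets $\mathcal F_n$ such that, for all large $n$, $\Pi_n(\mathcal F_n^c)\le e^{-bn}$ and every $F\in\mathcal F_n$ satisfies
\[
L_F(x_0)\ge n^{-c_L},\qquad \alpha_+(F)\le\overline\alpha_n,\qquad
|h_F(x)|\le B_n(\log x)^{-1-\tau_n}\ \text{ for }x\ge x_0.
\]
Here $1\prec\overline\alpha_n\prec\log n$, $\ 0<\tau_n\preceq1$ and $1\preceq B_n\prec\min(\overline\alpha_n^{-1},\tau_n)\log n$.

\begin{theorem}\label{tests}
Under (S) there are tests $\Phi_n$ such that, for every $\epsilon>0$, every $c\in(c_L,1)$ and all large $n$,
\[
E_{F_0}\Phi_n\le\exp(-n^{1-c}),\qquad
\sup_{F\in A_\epsilon\cap\mathcal F_n}E_F(1-\Phi_n)\le\exp(-n^{1-c}).
\]
\end{theorem}

This contains Theorem 7 of LLD, which asserts that both errors tend to zero. The proof needs only Hoeffding's inequality.

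\subsection{From Tests to Posteriors}

Let $KL(F_0,F)=E_{F_0}\log(f_0/f)$. Theorem 8 of LLD asserts consistency under (S) and the following condition.

\medskip
\noindent(KL) For every $\epsilon>0$, $\liminf_n\Pi_n\{F:KL(F_0,F)<\epsilon\}>0$.
\medskip

It rests on their Theorem 6, which says that (KL) and uniformly consistent tests on a sieve suffice. The proof of that theorem is omitted, with a reference to the usual way of making tests exponentially powerful. That device repeats one test $\Phi_{n_0}$ on blocks of fixed size $n_0$. It gives power on $\mathcal F_{n_0}$, but need not give power on the larger set $\mathcal F_n$. The next result shows that both statements fail.

\begin{prop}\label{counter1}
Let $F_0=\Par(2)$. There is a prior, not depending on $n$, that satisfies (S) and (KL), and for which the posterior mass of $\{F:\alpha_+(F)=1\}$ tends to one in probability.
\end{prop}

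The remedy is to quantify (KL), as is done in the theory of contraction rates.

\medskip
\noindent(PM) For a sequence $\epsilon_n\to0$ with $n\epsilon_n\to\infty$, and all large $n$,
\[
\Pi_n\{F:KL(F_0,F)\le\epsilon_n\}\ge e^{-n\epsilon_n}.
\]

\begin{theorem}\label{consistent}
Suppose that (S) holds, and that (PM) holds with $\epsilon_n=n^{-c}$ for some $c\in(c_L,1)$. Then the posterior is consistent for the tail index.
\end{theorem}

\subsection{Example: Mixtures of Paretos}

LLD illustrate their conditions with the model
\begin{equation}\label{pareto}
F=w_1\Par(\alpha_1)+(1-w_1)\int\Par(\alpha_1+u)\,\ud H_1(u),
\end{equation}
for which $\alpha_+(F)=\alpha_1$. The three ingredients are independent. The index $\alpha_1$ follows $G_\alpha$ conditioned on $[0,\overline\alpha_n]$, the weight $w_1$ follows $G_w$ conditioned on $[\underline w_n,1]$, and $H_1$ is a random probability measure with base measure $H_0$. The measures $G_\alpha$ and $H_0$ have support $[0,\infty)$ and no atom at zero, $G_w$ has support $[0,1]$, and $\overline\alpha_n\to\infty$, $\underline w_n\to0$.

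Theorem 10 of LLD asserts consistency for a class of true distributions that includes $\Par(2)$. It covers every DP prior on $H_1$ with $H_0([0,x])=O(x)$ as $x\to0$, provided that
\begin{equation}\label{seq}
1\prec\overline\alpha_n\prec\log n,\qquad \overline\alpha_n/\log n\prec\underline w_n\prec1.
\end{equation}
Here too, support conditions are not enough.

\begin{prop}\label{counter2}
Let $F_0=\Par(2)$ and assume \eqref{seq}. There are $G_\alpha$, $G_w$ and an absolutely continuous $H_0$ as above, with $H_0([0,x])=O(x)$, such that for $H_1\sim\mathrm{DP}(1,H_0)$ the posterior mass of $\{F:\alpha_+(F)>3/2\}$ tends to zero in probability.
\end{prop}

Under (PM), on the other hand, no analysis of $H_1$ near zero is needed.

\begin{theorem}\label{parthm}
In Model \eqref{pareto}, let $H_1$ be any random probability measure on $[0,\infty)$. If (PM) holds with $\epsilon_n\prec\underline w_n^{\,C}$ for every $C>0$, then the posterior is consistent for the tail index.
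\end{theorem}

Under \eqref{seq}, any rate $\epsilon_n=n^{-c}$ with $c\in(0,1)$ qualifies. For instance, let $F_0=\Par(\alpha_0)$ and let $G_\alpha$ and $G_w$ have positive continuous densities. The event $\{(1-\eta)\alpha_0\le\alpha_1\le\alpha_0,\ w_1\ge1-\eta\}$ has probability of order $\eta^2$ and forces $f\ge(1-\eta)^2f_0$. Taking $\eta=n^{-1/2}/3$ gives (PM) with $\epsilon_n=n^{-1/2}$.

\section{Discussion}\label{disc}

The singleton phenomenon has two causes: the components share one tail index, and the mixing measure is built from independent pieces. No choice of a fixed base measure can avoid it. A random index requires a further random parameter, such as $\alpha_1$ in \eqref{pareto}, or the hyperpriors on $\kappa$ and $G_0$ proposed by \citet{PCG}. Consistency then depends on how much prior mass lies near the truth. We have not tried to verify (PM) for general Pareto mixtures $F_0$, and Proposition \ref{counter2} shows that doing so requires more than full support of the priors.

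\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Technical Proofs}

\noindent{\bf Proof of Theorem \ref{main}:}\\
By \eqref{rules}, a nonempty finite sum of positive multiples of measures $K_\theta$ has tail index $\alpha_+(K)$. This settles the case of finite support.

For an NRMI, let $M_r=\sum_{i:J_i\le1/r}J_iK_{\theta_i}$, so that
\[
TF=\sum_{i:J_i>1/r}J_iK_{\theta_i}+M_r,\qquad r=1,2,\dots
\]
Since $0<T<\infty$, the displayed sum has finitely many terms, and at least one when $r$ is large. Hence \eqref{rules} gives, almost surely,
\begin{equation}\label{tail}
\alpha_+(F)=\limsup_{r\to\infty}\,\min\{\alpha_+(K),\alpha_+(M_r)\}.
\end{equation}
The restrictions $\xi_1,\xi_2,\dots$ of the Poisson process to the disjoint strips $\{(v,\theta):1/(j+1)<v\le1/j\}$ are independent, and $M_r$ is a function of $\xi_r,\xi_{r+1},\dots$. The right side of \eqref{tail} is therefore measurable with respect to the tail $\sigma$-field of $(\xi_j)$. By Kolmogorov's zero--one law it is almost surely constant.

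Finally, by \eqref{post}, a prior null set is a posterior null set. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{value}:}\\
Markov's inequality and the identity $\int x_+^m\,\ud H=\int_0^\infty mx^{m-1}\overline H(x)\,\ud x$ give the standard relation
\begin{equation}\label{mom}
\alpha_+(H)=\sup\Big\{m>0:\int x_+^m\,\ud H<\infty\Big\}.
\end{equation}
By Campbell's criterion \citep[Chapter 12]{LP}, the sum of a function $\varphi\ge0$ over a Poisson process with intensity $\nu$ is almost surely finite if $\int\min(1,\varphi)\,\ud\nu<\infty$, and almost surely infinite otherwise. Take $\varphi(v,\theta)=vg(\theta)$ with $g\ge0$, and note that $\min(1,t)$ and $1-e^{-t}$ are comparable. It follows that, almost surely, $\int g\,\ud G$ is finite exactly when $\int\Psi(g)\,\ud G_0$ is finite.

Apply this to $g=\mu_+^m$, $(-\mu)_+^m$ and $\sigma^m$ for rational $m>0$. Writing $G_\mu,G_{-\mu},G_\sigma$ for the laws of $\mu,-\mu,\sigma$ under $G$, we obtain from \eqref{mom} and symmetry that, almost surely,
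\[
\alpha_+(G_\mu)=\alpha_+(G_{-\mu})=\beta(G_{0,\mu}),\qquad \alpha_+(G_\sigma)=\beta(G_{0,\sigma}).
\]
Fix such a $G$. Then $F$ is the law of $X=\mu+\sigma Y$, where $(\mu,\sigma)\sim G$ and $Y\sim K$ are independent. Since $X_+^m\le2^m(\mu_+^m+\sigma^mY_+^m)$, relation \eqref{mom} shows that $\alpha_+(F)$ is at least the stated minimum.

Conversely, $\alpha_+(K)\ge\alpha_+(F)$ by \eqref{tail}. Moreover,
\[
\overline K(0)\,\overline G_\mu(x)\le\overline F(x),\qquad
\overline K(1)\,\overline G_\sigma(2x)\le P(X-\mu>2x)\le\overline F(x)+\overline G_{-\mu}(x),
\]
and $\overline K(0)\ge\overline K(1)>0$. The first bound gives $\beta(G_{0,\mu})\ge\alpha_+(F)$. The second then gives $\beta(G_{0,\sigma})\ge\alpha_+(F)$. \hfill$\blacksquare$

\bigskip
The remaining proofs concern Section \ref{suff}. We use the inequality of \citet{Hoe}: the average of $n$ independent variables with values in an interval of length one exceeds its mean by $d$ or more with probability at most $e^{-2nd^2}$, and likewise for deviations below the mean.

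\bigskip
\noindent{\bf Proof of Theorem \ref{tests}:}\\
Let $s_n=(B_n\overline\alpha_n^{-1}\log n)^{1/2}$, so that $1\preceq B_n\prec s_n\prec\overline\alpha_n^{-1}\log n$. Put $p_F=\overline F(e^{s_n})$ and $q_F=\overline F(e^{s_n+1})/p_F$. Integrating $(\log L_F)'(x)=h_F(x)/x$ gives, for $F\in\mathcal F_n$ and large $n$,
\[
\log p_F\ge-\overline\alpha_ns_n-c_L\log n-B_n/\tau_n,\qquad
|\log q_F+\alpha_+(F)|\le B_n/s_n.
\]
For $F_0$, relation \eqref{rv} gives $p_{F_0}=n^{-o(1)}$ and $q_{F_0}\to e^{-\alpha_0}$. Hence there is a sequence $d_n\to0$, which we take with $d_n\ge1/\log n$, such that uniformly on $\mathcal F_n\cup\{F_0\}$,
\[
p_F\ge n^{-c_L-o(1)},\qquad |q_F-e^{-\alpha_+(F)}|\le d_n.
\]
Let $N$ and $N'$ count the observations above $e^{s_n}$ and $e^{s_n+1}$. Then $N$ is binomial $(n,p_F)$, and given $N$, the count $N'$ is binomial $(N,q_F)$. By Hoeffding's inequality, for large $n$,
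\begin{equation}\label{hoef}
P_F\big(|N'-q_FN|\ge d_nN\big)\le2E_Fe^{-2d_n^2N}
=2\big\{1-p_F(1-e^{-2d_n^2})\big\}^n\le2e^{-np_Fd_n^2}\le e^{-n^{1-c}}.
\end{equation}
Let $\Phi_n$ be the indicator of $|N'-e^{-\alpha_0}N|\ge2d_nN$. For $F=F_0$, rejection implies the event in \eqref{hoef}. For $F\in A_\epsilon\cap\mathcal F_n$, acceptance implies that event, because $|e^{-\alpha_+(F)}-e^{-\alpha_0}|\ge e^{-\alpha_0}(1-e^{-\epsilon})\ge4d_n$ for large $n$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{counter1}:}\\
We give each distribution with a nearly correct index a rival that has the wrong index and fits better. For $j\ge1$ let
\[
P_j=\Par(2+1/j),\qquad Q_j=v_j\Par(1)+(1-v_j)\Par(2),\qquad v_j=\frac1{2(4j+1)^2}.
\]
Assign to each of $P_j$ and $Q_j$ the prior mass $\lambda_j\propto\exp(-e^{j^3})$. The density of $Q_j$ is at least $(1-v_j)f_0$. Thus (KL) holds, and $R_n(Q_j)\ge(1-v_j)^n$.

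Let $m_n=(\log n)^{1/3}$ and $\mathcal F_n=\{P_j,Q_j:j\le m_n\}$. Then $\sum_{j>m_n}\lambda_j=O(e^{-n})$. We have $L_{P_j}=1$ and $L_{Q_j}(x)=v_j+(1-v_j)/x$. Hence $L_{Q_j}(e)\ge1/e$ and $|h_{Q_j}(x)|\le(v_jx)^{-1}\le v_j^{-1}(\log x)^{-2}$ for $x\ge e$. So (S) holds with
\[
x_0=e,\quad b=c_L=\tfrac12,\quad\tau_n=1,\quad B_n=2(4m_n+1)^2,\quad\overline\alpha_n=\log\log n.
\]

The Hellinger affinity of $\Par(u)$ and $\Par(2)$ is $2\sqrt{2u}/(2+u)$, which gives $E_{F_0}R_n(P_j)^{1/2}=(1-2v_j)^{n/2}$. The posterior mass of $P_j$ is at most $\min\{1,R_n(P_j)/R_n(Q_j)\}\le\{R_n(P_j)/R_n(Q_j)\}^{1/2}$. For $j\le m_n$ its expectation is therefore at most
\[
\Big(\frac{1-2v_j}{1-v_j}\Big)^{n/2}\le e^{-nv_j/2}\le e^{-n/(2B_n)}.
\]
For $j>m_n$, comparison with $Q_1$ bounds the posterior mass by $2^n\lambda_jR_n(P_j)/\lambda_1$, whose expectation is $2^n\lambda_j/\lambda_1$. The expected posterior mass of all the $P_j$ together is thus at most $m_ne^{-n/(2B_n)}+O((2/e)^n)\to0$. Every $Q_j$ has tail index one. \hfill$\blacksquare$

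\bigskip
The next lemma is a standard quantitative form of the argument of \citet{Sch}; see \citet[Chapters 6 and 8]{GV}. We include a proof for completeness.

\begin{lemma}\label{schwartz}
Assume (PM). Let $A$ be a measurable set and let $\eta_n\succ\epsilon_n$. Suppose that tests $\Phi_n$ satisfy $E_{F_0}\Phi_n\to0$ and $\int_AE_F(1-\Phi_n)\,\ud\Pi_n=O(e^{-n\eta_n})$. Then $\Pi_n(A\mid\Xn)\to0$ in probability.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{schwartz}:}\\
Let $Z$ be the average of $R_n$ under $\Pi_n$ conditioned on $\{KL(F_0,F)\le\epsilon_n\}$. Jensen's inequality gives $E_{F_0}\log Z\ge-n\epsilon_n$, while $E_{F_0}(\log Z)_+\le E_{F_0}Z\le1$. Hence $E_{F_0}(-\log Z)_+\le n\epsilon_n+1$, and by Markov's inequality $Z\ge e^{-n\eta_n/2}$ with probability tending to one. On that event the denominator in \eqref{post} is at least $e^{-n\epsilon_n-n\eta_n/2}$. By Fubini's theorem,
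\[
E_{F_0}\Pi_n(A\mid\Xn)\le o(1)+E_{F_0}\Phi_n+e^{n\epsilon_n+n\eta_n/2}\int_AE_F(1-\Phi_n)\,\ud\Pi_n,
\]
which tends to zero. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{consistent}:}\\
Choose $c'\in(c_L,c)$. The tests of Theorem \ref{tests} satisfy $\int_{A_\epsilon}E_F(1-\Phi_n)\,\ud\Pi_n\le\exp(-n^{1-c'})+e^{-bn}$ for large $n$. Apply Lemma \ref{schwartz} with $\eta_n=n^{-c'}$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{counter2}:}\\
{\bf Step 1}: The prior. Enumerate the positive rationals other than $2$ as $z_1=1,z_2,\dots$. Choose compact sets $C_j\subset[z_j,z_j+1/j]$ of positive Lebesgue measure that contain no rational number. Put $C_0=[3/4,5/4]$ and $D_m=\{0\}\cup C_0\cup\dots\cup C_m$. The compact set
\[
S_m=\{z_j+u:\ j\le m,\ z_j>3/2,\ u\in D_m\}
\]
does not contain $2$. Hence there is $r_m\in(0,1]$ such that $(e^{-y}-e^{-2})^2\ge2r_m$ for all $y\in S_m$.

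Let the integers $m_n\to\infty$ so slowly that $r_{m_n}^2\succ\underline w_n$. Let $\ell_j$ be the largest $n$ with $m_n<j$, or zero if there is none. Take probabilities $\lambda_j\propto2^{-j}\min(z_j,1)e^{-\ell_j}$ for $j\ge1$. Then $\sum_{j>m_n}\lambda_j=O(e^{-n})$ and $\sum_{j:z_j\le x}\lambda_j=O(x)$. With $U_j$ uniform on $C_j$, set
\[
G_\alpha=\sum_{j\ge1}\lambda_j\delta_{z_j},\qquad
H_0=\tfrac12U_0+\tfrac12\sum_{j\ge1}\lambda_jU_j,
\]
and let $G_w$ be uniform on $[0,1]$. These measures have the required supports, and $H_0([0,x])=O(x)$.

\smallskip
\noindent{\bf Step 2}: Prior mass. Write $w=\underline w_n$, take $n$ large, and consider the event
\[
\alpha_1=1,\qquad w_1\le2w,\qquad H_1([1-w,1])\ge1-w.
\]
On it $f\ge(1-2w)(1-w)(1-w/2)f_0$, so $KL(F_0,F)\le4w$. The variable $H_1([1-w,1])$ is $\mathrm{Beta}(\gamma,1-\gamma)$ with $\gamma=H_0([1-w,1])\in[w,3/4]$. Its density is at least $\sin(\pi\gamma)/\pi\ge w/2$. The event thus has probability at least $\lambda_1w^3/2$. Since $w\succ1/\log n$, (PM) holds with $\epsilon_n=4\underline w_n$.

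\smallskip
\noindent{\bf Step 3}: A test. The function
\[
g(x)=I(x>e^2)-2e^{-2}I(x>e)+e^{-4}
\]
takes values in an interval of length one, and has mean $(e^{-y}-e^{-2})^2$ under $\Par(y)$. By Markov's inequality and $EH_1=H_0$, outside a set of prior probability $O(e^{-n})$ we have $\alpha_1\in\{z_1,\dots,z_{m_n}\}$ and $H_1(D_{m_n})\ge1/2$. If also $\alpha_1>3/2$, then at least half of the weight in \eqref{pareto} is on indices in $S_{m_n}$. In that case $E_Fg\ge r_{m_n}$, whereas $E_{F_0}g=0$.

Reject when the sample mean of $g$ is at least $r_{m_n}/2$. By Hoeffding's inequality, both errors are at most $\exp(-nr_{m_n}^2/2)$. Lemma \ref{schwartz} now applies with $A=\{F:\alpha_+(F)>3/2\}$ and $\eta_n=r_{m_n}^2/2$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{parthm}:}\\
Every $F$ in \eqref{pareto} satisfies $\underline w_nx^{-\alpha_1}\le\overline F(x)\le x^{-\alpha_1}$ for $x\ge1$. Fix $\epsilon>0$ and let $t_n=\underline w_n^{-2/\epsilon}\to\infty$. For $F\in A_\epsilon$, either $\overline F(t_n)\le t_n^{-\alpha_0-\epsilon}$ or $\overline F(t_n)\ge t_n^{-\alpha_0+\epsilon/2}$. Since $\overline F_0(t_n)=t_n^{-\alpha_0+o(1)}$, for large $n$ all such $F$ satisfy
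\[
|\overline F(t_n)-\overline F_0(t_n)|\ge2d_n,\qquad d_n=\tfrac12t_n^{-\alpha_0-\epsilon}.
\]
Reject when the fraction of observations above $t_n$ differs from $\overline F_0(t_n)$ by at least $d_n$. Both errors are at most $2e^{-2nd_n^2}$. As $d_n^2$ is a constant times a fixed power of $\underline w_n$, Lemma \ref{schwartz} applies with $\eta_n=2d_n^2$. \hfill$\blacksquare$

\end{document}
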